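\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On efficient M-estimation under contamination\\ that need not diverge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klooster and Nielsen proved an oracle property for redescending M-estimators of location when the `outliers' diverge. We only require `outlier' errors to have absolute value at least $a$, and we allow regression with arbitrary leverage. A proportion $\lambda$ of the errors follow an unknown symmetric, unimodal distribution $\F$. We show that consistent estimation is possible if and only if $\lambda\F(a)>1/2$. Under that condition, M-estimators whose window excludes the `outliers' give nuisance parameter free inference, and one of them attains the local asymptotic minimax bound. Full efficiency is attainable when the `outliers' diverge at a known rate, but not when they merely diverge.
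\end{abstract}

\section{Introduction}
The M-estimators of Huber (1964) were designed to limit the damage that contamination can do. If a fixed proportion of the sample is contaminated, the bias that remains will eventually dominate the standard error. Conventional tests and confidence intervals then need an estimator that removes the effect of the `outliers' altogether.

Klooster and Nielsen (2025), henceforth KN, showed that redescending M-estimators of location do this if the `outliers' diverge and the proportion $\lambda$ of `good' observations exceeds a bound that depends on the estimator. Their limit distribution has nuisance parameters. They left open the construction of robust M-estimators with simple inference.

We find that divergence is unnecessary. Suppose the `good' errors have an unknown symmetric, unimodal distribution $\F$, and the `outlier' errors avoid a fixed interval $(-a,a)$. What matters is whether the `good' errors inside this interval outnumber the `outliers', that is, whether
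\begin{equation}\label{threshold}
\lambda\{2\F(a)-1\}>1-\lambda,\qquad\text{or equivalently}\qquad \lambda\F(a)>1/2 .
\end{equation}
Under (\ref{threshold}) we construct a consistent regression estimator that uses no knowledge of $a$, $\lambda$, $\F$ or the scale. The `outliers' can have any leverage and can be chosen after seeing the `good' data. If (\ref{threshold}) fails, no estimator is consistent.

Starting from this estimator, we extend the asymptotic distribution theorem of KN to the whole region (\ref{threshold}) and obtain standard normal test statistics. We also determine the smallest asymptotic variance available for a given $a$ and attain it without knowing $\F$.

We begin with the existing theory. We then set out the model and treat consistency, inference, scale and efficiency in turn. A numerical illustration and a discussion follow. Proofs are in the Appendix.

\section{Background}
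Consider the equation $y_i=x_i'\beta+\sigma\eps_i$ for $i=1,\dots,n$, with $x_i\in\mathbb{R}^p$ and residuals $r_i(\beta)=y_i-x_i'\beta$. The location case has $x_i=1$. Dots denote derivatives.

\subsection{M-estimators with diverging `outliers'}
Given a scale estimator $\hat\sigma$, an M-estimator minimizes $\sum_i\rho\{r_i(\beta)/\hat\sigma\}$. The following class includes the Tukey estimator.

\begin{assumption}\label{a-rho}
The function $\rho$ is even, has a Lipschitz second derivative and is non-decreasing on $[0,\infty)$. Further, $\rho(0)=0$ and $\rho=\rho_*>0$ on $[x_*,\infty)$.
\end{assumption}

Let $\hat\sigma$ converge to $\vs$ times the true scale, and let $\eps$ be a generic `good' error. Theorem 3.3 of KN concerns the location case. It assumes that the smallest absolute `outlier' error diverges and that
\begin{equation}\label{KN}
\lambda>1/\{2-\E\rho(\eps/\vs)/\rho_*\}.
\end{equation}
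Under regularity conditions, the M-estimator then differs by $o_p(n^{-1/2})$ from the infeasible M-estimator based on the `good' observations.

\subsection{Models with an uncontaminated centre}
The idea of confining contamination to the tails is old. Collins (1976) took the errors to be normal on a central interval and arbitrary outside it, and solved a redescending equation starting from the median. Collins, Sheahan and Zheng (1986) treated regression with i.i.d.\ errors of a similar type. The zero assumption for empirical null distributions is related (Efron, 2007). Cuesta-Albertos, Matr\'an and Mayo-Iscar (2008) obtained $n^{1/2}$-consistent estimators of location and dispersion in a known elliptical family. They assume that a central region holding half of the total mass is uncontaminated. In our notation, this is $\lambda\{2\F(a)-1\}\ge1/2$, which is stronger than (\ref{threshold}).

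In the location case, (\ref{threshold}) says that the contamination cannot push the median out of the clean interval. This is close in spirit to the argument of Collins. In regression with leverage points, median regression can break down, so a different starting value is needed.

\subsection{Contaminated regressions}
Least trimmed squares (LTS) gives nuisance parameter free inference when the `outlier' errors are extreme relative to the `good' errors and the number of `good' observations is known (Berenguer-Rico, Johansen and Nielsen, 2023; Berenguer-Rico and Nielsen, 2025). Hammouda, Ndaoud and Seghouane (2024) give deviation bounds for a redescending estimator, with reduced bias when the `outliers' are large. Consistency under a fixed contamination proportion is also known when the `outlier' errors are unrelated to the regressors (d'Orsi, Novikov and Steurer, 2021), and in models with uncontaminated regressors whose large values can be exploited (Diakonikolas et al., 2026). We allow `outliers' that are moderate in size, unknown in number and arbitrary in their regressors.

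\section{Asymptotic results}
\subsection{The sequence of models}
The data satisfy $y_i=x_i'\beta_\circ+\sigma_\circ\eps_i$. The `good' indices form a set $\zeta_n$ of size $h$, where $h/n\to\lambda\in(0,1]$. This set and the `good' regressors are deterministic and may vary with $n$. They may also be random, provided the assumptions hold conditionally on them, almost surely. The `outliers' $(x_j,\eps_j)$, $j\notin\zeta_n$, may depend on the `good' observations in any way.

\begin{assumption}\label{a-model}
\hphantom{x}\\
$(i)$: The `good' errors are i.i.d.\ with distribution $\F$, whose density $f$ is even, continuous and strictly decreasing on $[0,\infty)$.\\
$(ii)$: $\Prob(\min_{j\notin\zeta_n}|\eps_j|\ge a)\to1$, where $0<a<\infty$.\\
$(iii)$: $\lim_{c\downarrow0}\limsup_n\sup_{|v|=1}n^{-1}\#\{i\in\zeta_n:|x_i'v|\le c\}=0$.
\end{assumption}

Part $(i)$ needs no moments. Diverging `outliers' satisfy part $(ii)$ for every $a$, and (\ref{threshold}) then reduces to $\lambda>1/2$. Part $(iii)$ holds in the location case. It also holds for i.i.d.\ regressors of fixed dimension with $\Prob(x_i'v=0)=0$ for all $v\ne0$, such as an intercept together with regressors that have a joint density.

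\subsection{Consistency}
A \emph{band} is a pair $(\beta,t)$ with $t>0$. Its \emph{size} is $\#\{i:|r_i(\beta)|<t\}$. Given a tolerance $\eta_n$, we call the band \emph{admissible} if its residuals $r_i=r_i(\beta)$ meet two conditions.

\smallskip\noindent\emph{Shape.} For all affine functions $\ell$ on $\mathbb{R}^p$, all $d>0$ and $e=\pm1$,
\begin{equation}\label{shape}
\sum_{i:\,0\le\ell(x_i)\le t-d}\big[1_{\{0<er_i-\ell(x_i)<d\}}-1_{\{-d<er_i-\ell(x_i)<0\}}\big]\le n\eta_n .
\end{equation}
\emph{Majority.} For all $v\in\mathbb{R}^p$, with $\sgn(0)=0$,
\begin{equation}\label{majority}
\#\{i:\sgn(x_i'v)\,r_i\ge t\}\le n/2 .
\end{equation}

Condition (\ref{shape}) compares two adjacent strips of equal width within the band. The outer strip must not hold many more observations than the inner one. The strips may be tilted relative to the band, which is important in the proof. Condition (\ref{majority}) says that no direction of change in $\beta$ is favoured by a majority of the sample lying outside the band.

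The estimator $\tilde\beta$ is the coefficient of an admissible band of largest size, or zero if there is none. The maximum is attained since sizes are integers. The maximizers are described by a semialgebraic condition, so a measurable choice exists (van den Dries, 1998, Chapter 6). The signs in (\ref{majority}) resemble those of regression depth (Rousseeuw and Hubert, 1999). Seeking the largest well-behaved component follows Patra and Sen (2016) and Arias-Castro and Jiang (2021).

\begin{theorem}[Consistency]\label{t-cons}
\hphantom{x}\\
Suppose Assumption \ref{a-model} and $\lambda\F(a)>1/2$, where $p$ may depend on $n$. Let $\eta_n\to0$, $n\eta_n^2\to\infty$ and $\eta_n\ge K_\circ(p/n)^{1/2}$, where $K_\circ$ is a universal constant. Then there is a $C<\infty$, not depending on the `outliers', so that
$$\Prob\big(|\tilde\beta-\beta_\circ|\le C\sigma_\circ\eta_n\big)\to1 .$$
\end{theorem}

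If $p\to\infty$ and $p/n\to0$, we can take $\eta_n=K_\circ(p/n)^{1/2}$. This is the rate of least squares on clean normal data. The condition on $\lambda$ cannot be weakened.

\begin{theorem}[Sharpness]\label{t-sharp}
\hphantom{x}\\
Let $\F$ be as in Assumption \ref{a-model}$(i)$ and $\lambda\F(a)\le1/2$. Let the regressors be i.i.d.\ and include an intercept. Then two models satisfying Assumption \ref{a-model}$(i,ii)$, with intercepts $2a\sigma_\circ$ apart, give the same distribution of the data. Thus, no estimator is consistent, even if $\F,\lambda,a,\sigma_\circ$ are known.
\end{theorem}

\subsection{Inference with redescending M-estimators}
From now on $p$ is fixed, $L=\log n$ and $\eta_n=n^{-1/2}L$. Let $w_i=1_{(|x_i|\le L)}$. The M-estimator $\hat\beta$ minimizes
\begin{equation}\label{objective}
R_n(\beta)=\sum_{i=1}^nw_i\,\rho\{r_i(\beta)/\hat\sigma\}\quad\text{over}\quad\mathcal{B}_n=\{\beta:|\beta-\tilde\beta|\le\hat\sigma n^{-1/3}\}.
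\end{equation}
Local minimization from a robust start is familiar from Collins (1976) and Yohai (1987). With $\hat z_i=r_i(\hat\beta)/\hat\sigma$, the sandwich variance estimator (Huber, 1967) is
$$\hat V=\hat\sigma^2\hat H^{-1}\hat J\hat H^{-1},\qquad \hat H=\sum_{i=1}^nw_ix_ix_i'\ddot\rho(\hat z_i),\qquad \hat J=\sum_{i=1}^nw_ix_ix_i'\dot\rho(\hat z_i)^2 .$$

\begin{assumption}\label{a-dist}
\hphantom{x}\\
$(i)$: $h^{-1}\sum_{i\in\zeta_n}x_ix_i'\to\Sigma$ and $\lim_{M\to\infty}\limsup_nh^{-1}\sum_{i\in\zeta_n}|x_i|^21_{(|x_i|>M)}=0$.\\
$(ii)$: $\hat\sigma/\sigma_\circ=\vs_n+O_p(n^{-1/3})$ for a deterministic sequence $\vs_n\to\vs\in(0,\infty)$.
\end{assumption}

The matrix $\Sigma$ is positive definite by Assumption \ref{a-model}$(iii)$. Section \ref{s-scale} provides scale estimators that satisfy part $(ii)$.

\begin{theorem}[Asymptotic distribution]\label{t-dist}
\hphantom{x}\\
Suppose Assumptions \ref{a-rho}, \ref{a-model}, \ref{a-dist}, while $\lambda\F(a)>1/2$ and $x_*\vs<a$. Then $\hat\beta$ is unique with probability tending to one, and
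\begin{gather}
h^{1/2}(\hat\beta-\beta_\circ)=\sigma_\circ\Sigma^{-1}h^{-1/2}\sum_{i\in\zeta_n}x_i\chi(\eps_i)+o_p(1),\label{expansion}\\
\hat V^{-1/2}(\hat\beta-\beta_\circ)\overset{d}{\to}\N(0,I_p),\label{pivot}
\end{gather}
where $\chi(u)=\vs\dot\rho(u/\vs)/\E\ddot\rho(\eps/\vs)$.
\end{theorem}

The expansion (\ref{expansion}) is the oracle property, as only `good' observations enter. The statistic in (\ref{pivot}) is computed without $h$, $\F$ or $\sigma_\circ$.

Our condition on $\lambda$ is strictly weaker than (\ref{KN}). Indeed, $x_*\vs<a$ gives $\E\rho(\eps/\vs)/\rho_*>2-2\F(a)$, so the bound in (\ref{KN}) exceeds $1/\{2\F(a)\}$. When both theorems apply, the global minimizer studied by KN falls in $\mathcal{B}_n$, and so equals $\hat\beta$, with probability tending to one.

\subsection{Scale estimation}\label{s-scale}
KN showed that the interquartile range and the median absolute deviation are inconsistent under contamination. We give two alternatives. First, let $\hat\sigma_\gamma$ be the $\lceil\gamma n\rceil$th smallest of the $|r_i(\tilde\beta)|$ with $w_i=1$. Second, given $\hat\sigma$, let $\tilde z_i=r_i(\tilde\beta)/\hat\sigma$ and
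$$\check\sigma^2=\hat\sigma^2\sum_{i=1}^nw_i\tilde z_i\dot\rho(\tilde z_i)\Big/\sum_{i=1}^nw_i\ddot\rho(\tilde z_i).$$
The ratio eliminates $\lambda$, as in the normalized estimating equations of Fujisawa and Eguchi (2008).

\begin{theorem}\label{t-scale}
Suppose Assumptions \ref{a-model}, \ref{a-dist}$(i)$ and $\lambda\F(a)>1/2$.\\
$(a)$: If $0<\gamma<\lambda\{2\F(a)-1\}$, then $\hat\sigma_\gamma$ satisfies Assumption \ref{a-dist}$(ii)$, where $\vs<a$ solves $\lambda\{2\F(\vs)-1\}=\gamma$.\\
$(b)$: If $\F$ is standard normal and $\rho,\hat\sigma$ are as in Theorem \ref{t-dist}, then $\check\sigma=\sigma_\circ+O_p(n^{-1/3})$.
\end{theorem}

Inference therefore only needs a lower bound $\gamma$ for the proportion of errors in $(-a,a)$. We then use $\hat\sigma_\gamma$ with $x_*=1$. If the `outliers' diverge and $\lambda>1/2$, no such input is needed: (\ref{pivot}) holds for $\hat\sigma_{1/2}$ and every $\rho$ in Assumption \ref{a-rho}. This answers the question of KN for symmetric, unimodal `good' errors.

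\subsection{Efficiency}
Define the score $s=-\dot f/f$ and the truncated information $\I(b)=\int_{-b}^bs^2\,d\F$. The user chooses a cut-off $c_n$, measured in units of $\hat\sigma$.

\begin{assumption}\label{a-eff}
\hphantom{x}\\
$(i)$: $f$ is continuously differentiable and $\I(\infty)<\infty$.\\
$(ii)$: $c_n\to c\in(0,\infty]$ and $\Prob(\min_{j\notin\zeta_n}|\eps_j|\ge c_n\vs_n)\to1$.
\end{assumption}

We estimate the score inside the window. Adaptation to a symmetric density goes back to Stone (1975), and we use a series method in the style of Cox (1985) and Newey (1988). Fix a smooth, even probability density $\kappa$ with support $[-1,1]$. Let $\psi_1,\psi_2,\dots$ list the odd functions $\kappa\{(z-m)/r\}-\kappa\{(z+m)/r\}$ with rational $0<r<m$. Put $b_n=\min(c_n-1/L,L)$. Let the vector $\Psi$ collect those $\psi_k$ with $k\le L$ that vanish outside $[-b_n,b_n]$ and have $|\psi_k|,|\dot\psi_k|,|\ddot\psi_k|\le L$. In (\ref{objective}) and $\hat V$ we now use the function $\rho$ given by $\rho(0)=0$ and
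\begin{equation}\label{sieve}
\dot\rho=\hat\theta'\Psi,\qquad\hat\theta=\Big\{\frac1n\sum_{i=1}^nw_i\Psi(\tilde z_i)\Psi(\tilde z_i)'+\frac{I}{L}\Big\}^{-1}\frac1n\sum_{i=1}^nw_i\dot\Psi(\tilde z_i).
\end{equation}

\begin{theorem}[Efficiency]\label{t-eff}
\hphantom{x}\\
Suppose Assumptions \ref{a-model}, \ref{a-dist}, \ref{a-eff} and $\lambda\F(a)>1/2$. With $\rho$ from (\ref{sieve}), the conclusions of Theorem \ref{t-dist} hold for $\chi(u)=s(u)1_{(|u|<c\vs)}/\I(c\vs)$. In particular,
$$h^{1/2}(\hat\beta-\beta_\circ)\overset{d}{\to}\N\{0,\sigma_\circ^2\Sigma^{-1}/\I(c\vs)\}.$$
\end{theorem}

Suppose the `outliers' are known to miss the regression plane by at least a given distance $a\sigma_\circ$. Taking this distance as $\hat\sigma$, with $c_n=1$, gives the information $\I(a)$. For normal errors with known $a$ and unknown scale, we get the same from $\check\sigma$ with $c_n=a$.

If the `outliers' diverge at least at a known rate, use $\hat\sigma_{1/2}$ and let $c_n$ diverge more slowly. The information is then $\I(\infty)$, as if $\zeta_n$ and $\F$ were known. For example, $c_n=(\log n)^{1/4}$ works when the `outliers' lie outside the range of normal or $t$-distributed `good' errors. In the normal case, $\hat\beta$ is then within $o_p(n^{-1/2})$ of least squares on the `good' observations. It thus has the limit distribution of LTS without requiring $h$.

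The next result shows that neither conclusion can be improved. A loss function is bowl-shaped if its sublevel sets are convex and symmetric about the origin.

\begin{theorem}[Limits to efficiency]\label{t-lower}
\hphantom{x}\\
Let $\F$ satisfy Assumptions \ref{a-model}$(i)$, \ref{a-eff}$(i)$ and let $T_n$ be any estimator.\\
$(a)$: Let $\lambda<1$ and let the regressors be i.i.d.\ with $\E x_ix_i'=\Sigma$ positive definite. For every bounded, bowl-shaped loss $W\ge0$,
$$\sup\,\limsup_n\E W\{(\lambda n)^{1/2}(T_n-\beta_n)\}\ge\int W\,d\N\{0,\sigma_\circ^2\Sigma^{-1}/\I(a)\}.$$
The supremum is over true coefficients $\beta_n=\beta_\circ+n^{-1/2}v$, $v\in\mathbb{R}^p$, and over contaminations satisfying Assumption \ref{a-model}$(ii)$. Here, $T_n$ may use $\F,\lambda,a,\sigma_\circ$.\\
$(b)$: In the location case, suppose that on uncontaminated samples
$$n^{1/2}(T_n-\beta_\circ)=\sigma_\circ n^{-1/2}\textstyle\sum_{i=1}^n\chi(\eps_i)+o_p(1),$$
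where $\E\chi(\eps)=0$ and $\E\chi(\eps)^2<\infty$. Unless $\chi$ vanishes almost everywhere outside a bounded set, there is a contamination with diverging `outliers' and $\lambda=1$ under which $n^{1/2}|T_n-\beta_\circ|\overset{p}{\to}\infty$.
\end{theorem}

Part $(b)$ is a converse to the theorem of KN: in their model, an asymptotically linear estimator must redescend to remain $n^{1/2}$-consistent. The score $s$ does not have bounded support, so divergence alone does not permit full efficiency. Any lower efficiency is attained in Theorem \ref{t-eff} with a large, fixed $c$.

\section{Numerical illustration}
For normal `good' errors, $\I(a)=2\Phi(a)-1-2a\dot\Phi(a)$ is the best efficiency relative to least squares on the `good' observations. Table \ref{table} evaluates the formulas above.

\begin{table}[ht]
\caption{Upper limits for $1-\lambda$ and best efficiency, normal `good' errors.}\label{table}
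\centering
\begin{tabular}{lccccc}
\hline
$a$ & 0.5 & 1 & 2 & 3 & $\infty$\\
\hline
Condition (\ref{threshold}) & 0.277 & 0.406 & 0.488 & 0.499 & 0.5\\
Half of all errors in $(-a,a)$ & -- & 0.268 & 0.476 & 0.499 & 0.5\\
Efficiency $\I(a)$ & 0.031 & 0.199 & 0.739 & 0.971 & 1\\
\hline
\end{tabular}
\end{table}

With 20\% contamination, consistency only needs $a\ge0.32$. For comparison, take the Tukey estimator with $x_*=4.685$ and known scale. The theorem of KN then requires diverging `outliers' and a contamination proportion below $0.468$.

\section{Discussion}
The distance between the `outliers' and the regression plane governs both consistency and precision. Consistency is possible exactly when $\lambda\F(a)>1/2$ (Theorems \ref{t-cons}, \ref{t-sharp}). The information per `good' observation is then $\I(a)$ (Theorems \ref{t-eff}, \ref{t-lower}). Given that distance, there is no first-order cost from not knowing the scale, the error distribution or the number of `outliers'.

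The results have limitations. We use symmetry and strict unimodality, where KN impose high-level conditions on the infeasible estimator. Assumption \ref{a-model}$(iii)$ excludes indicator regressors. With bounded `outliers', inference requires a window known to be clean, although consistency does not. Finally, $\tilde\beta$ is defined by a combinatorial search. We have not studied fast algorithms or finite sample performance.

\appendix
\section{Proofs}
We work with $(y_i-x_i'\beta_\circ)/\sigma_\circ$, so that $\beta_\circ=0$, $\sigma_\circ=1$ and $y_i=\eps_i$. This loses no generality. The set of largest admissible bands is equivariant, the first proof covers all its members, and later proofs use only the rate of $\tilde\beta$.

\begin{proof}[Proof of Theorem \ref{t-cons}]
Let $\mathcal{C}$ be the class of intersections of at most four half-spaces in $\mathbb{R}^{p+1}$, and
$$\Delta_n=\sup_{A\in\mathcal{C}}\frac1n\Big|\sum_{i\in\zeta_n}\big[1_{\{(x_i,\eps_i)\in A\}}-\Prob\{(x_i,\eps_i)\in A\}\big]\Big|.$$
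For a class with VC dimension $V$, such a supremum has mean at most a universal multiple of $(V/n)^{1/2}$; see Vershynin (2018, Theorem 8.3.23), whose proof by symmetrization uses only independence. The class $\mathcal{C}$ has VC dimension at most a universal multiple of $p$ (Blumer et al., 1989). Hence $\E\Delta_n\le\eta_n/8$ for a suitable $K_\circ$. The bounded differences inequality gives $\Prob(\Delta_n>\eta_n/4)\le\exp(-n\eta_n^2/32)\to0$. We take $n$ large and argue on the event where $\Delta_n\le\eta_n/4$ and all `outliers' have $|\eps_j|\ge a$.

Let $\delta=\lambda\F(a)-1/2>0$. For $d>0$ and $m\ge0$ define
$$g_d(m)=2\F(m)-\F(m-d)-\F(m+d)=\int_0^d\{f(m-z)-f(m+z)\}dz .$$
Then $g_d(0)=0$, $g_d(m)>0$ for $m>0$, and $\dot g_d(0)=2f(0)-2f(d)>0$.

\emph{Step 1: The band $(0,a)$ is admissible.} A non-zero summand in (\ref{shape}) requires $d\le a$ and $-d<e\eps_i<a$, so that $i$ is `good'. A `good' summand has mean $-g_d\{\ell(x_i)\}\le0$. The sum is therefore at most $2n\Delta_n\le n\eta_n$. Splitting by the sign of $x_i'v$, the count in (\ref{majority}) is at most
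$$(n-h)+h\{1-\F(a)\}+2n\Delta_n=n\{1/2-\delta+o(1)\}<n/2 .$$

\emph{Step 2: A largest admissible band $(\beta,t)$ is not narrow.} By Step 1, its size is at least $h\{2\F(a)-1\}-n\Delta_n$. The size is also at most $(n-h)+2ntf(0)+n\Delta_n$. Thus $2tf(0)\ge2\delta-o(1)\ge\delta$. From now on fix $d=\delta/\{4f(0)\}$. Then
$$t\ge2d,\qquad\lambda\F(a-2d)\ge\lambda\F(a)-2df(0)=1/2+\delta/2 .$$
In particular, $a>2d$. By the properties of $g_d$ there is a $c_1>0$ with $g_d(m)\ge c_1m$ on $[0,a]$.

Let $u_i=x_i'\beta$ and define the measure $\nu(A)=n^{-1}\#\{i\in\zeta_n:|u_i|\in A\}$.

\emph{Step 3: The majority condition.} Take $v=-\beta$ in (\ref{majority}). A `good' observation with $|u_i|>t+a-2d$ and $\sgn(u_i)\eps_i\le a-2d$ is counted, since $\sgn(-u_i)r_i=|u_i|-\sgn(u_i)\eps_i>t$. Hence
$$\F(a-2d)\big\{h/n-\nu[0,t+a-2d]\big\}-2\Delta_n\le1/2 .$$
As $\F\le1$, this gives
\begin{equation}\label{overlap}
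\nu[0,t+a-2d]\ge(h/n)\F(a-2d)-1/2-2\Delta_n\ge\delta/4 .
\end{equation}

\emph{Step 4: The shape condition.} Let $0<m\le a-d$ and $e=\pm1$. Apply (\ref{shape}) with sign $-e$ and $\ell(x)=ex'\beta-m$. Since $-er_i-\ell(x_i)=m-e\eps_i$, we get
$$\sum_{i:\,m\le eu_i\le m+t-d}\big\{1_{(m-d<e\eps_i<m)}-1_{(m<e\eps_i<m+d)}\big\}\le n\eta_n .$$
Both intervals lie in $(-a,a)$, so the `outliers' contribute nothing, whatever their regressors. Each `good' summand has mean $g_d(m)$. Adding over $e=\pm1$ gives
\begin{equation}\label{strip}
c_1m\,\nu[m,m+t-d]\le2\eta_n+4\Delta_n\le3\eta_n .
\end{equation}

\emph{Step 5: Conclusion.} Let $k_0=\lceil a/d\rceil$ and $K=24(k_0+1)/(c_1\delta)$. For large $n$ we have $K\eta_n\le a-d$. Put $m_k=\min(K\eta_n+kd,a-d)$ for $0\le k\le k_0$. As $t-d\ge d$, the intervals $[m_k,m_k+t-d]$ cover $[K\eta_n,t+a-2d]$. By (\ref{strip}), each has $\nu$-measure at most $3/(c_1K)$, so their union has measure at most $\delta/8$. Then (\ref{overlap}) yields $\nu[0,K\eta_n)\ge\delta/8$.

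By Assumption \ref{a-model}$(iii)$ there is a $c_2>0$ so that, for large $n$ and every unit vector $v$, fewer than $n\delta/8$ `good' observations have $|x_i'v|\le c_2$. If $|\beta|\ge K\eta_n/c_2$, then $v=\beta/|\beta|$ contradicts this. The result follows with $C=K/c_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-sharp}]
We adapt the classical construction of overlapping contamination neighbourhoods (Huber, 1964). Let $Q$ have density $\lambda\max\{f(y),f(y-2a)\}$ together with an atom of mass $1-2\lambda\F(a)\ge0$ at $3a$. The maximum equals $f(y)$ for $y\le a$ and $f(y-2a)$ for $y\ge a$, so $Q$ is a probability measure. Draw the $y_i$ independently from $Q$, independently of the regressors.

The measures $Q-\lambda\F$ and $Q-\lambda\F(\cdot-2a)$ are non-negative with mass $1-\lambda$. The first is carried by $[a,\infty)$, at distance at least $a$ from $0$. The second is carried by $(-\infty,a]\cup\{3a\}$, at distance at least $a$ from $2a$. The sample therefore arises with either intercept, and zero slopes, by declaring each observation `good' independently with probability $\lambda$.
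\end{proof}

Theorems \ref{t-dist} and \ref{t-eff} share a lemma. Write $\tO(q_n)$ for a term that is $O_p(q_nL^k)$ for some fixed $k$. Let $z_i=\eps_i/\vs_n$, $z=\eps/\vs_n$ and $\lambda_n=n^{-1}\sum_{i\in\zeta_n}w_i$. Assumption \ref{a-dist}$(i)$ gives $\lambda_n\to\lambda$ and $\max_{i\in\zeta_n}|x_i|^2=o(n)$.

\begin{lemma}\label{lemma}
Suppose Assumptions \ref{a-model}, \ref{a-dist} and $\lambda\F(a)>1/2$. Let $\Psi$ be a deterministic vector of at most $L$ odd functions, which may depend on $n$. Let each function and its derivative be bounded by $L$ and $L$-Lipschitz. Let $\Psi$ vanish outside $[-b_n,b_n]$, where $b_n\le L$ and $\Prob(\min_{j\notin\zeta_n}|z_j|\ge b_n+1/L)\to1$.\\
$(a)$: With probability tending to one, $|r_j(\beta)|/\hat\sigma>b_n$ for all $\beta\in\mathcal{B}_n$ and all `outliers' with $w_j=1$. Uniformly in $\beta\in\mathcal{B}_n$ and in $i$ with $w_i=1$,
$$|\Psi\{r_i(\beta)/\hat\sigma\}-\Psi(z_i)|+|\dot\Psi\{r_i(\beta)/\hat\sigma\}-\dot\Psi(z_i)|=\tO(n^{-1/3}).$$
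$(b)$: Let $\dot\rho=\hat\theta'\Psi$, where $\hat\theta=\theta_n+\tO(n^{-1/3})$ for a deterministic $\theta_n=\tO(1)$. Suppose $\theta_n'\Psi(z)\to\varphi(\eps)$ in mean square, $\E\varphi(\eps)^2>0$ and $\E\theta_n'\dot\Psi(z)\to D>0$. Then the conclusions of Theorem \ref{t-dist} hold with $\chi=\vs\varphi/D$.
\end{lemma}

\begin{proof}
$(a)$ Theorem \ref{t-cons} gives $\sup_{\mathcal{B}_n}|\beta|=O_p(n^{-1/3})$. As $w_i=1$ means $|x_i|\le L$, there is a $\xi_n=\tO(n^{-1/3})$, common to all such $i$ and all $\beta\in\mathcal{B}_n$, so that
$$|r_i(\beta)/\hat\sigma-z_i|\le(1+|z_i|)\xi_n .$$
With probability tending to one, $(L+2)\xi_n<1/L$. Then $|z_i|\ge b_n+1/L$ implies $|r_i(\beta)|/\hat\sigma>b_n$. This covers the `outliers', and both differences vanish for such $i$. The remaining $i$ have $|z_i|\le L+1$, and the Lipschitz property applies.

$(b)$ By $(a)$, the `outliers' add a constant to $R_n$ on $\mathcal{B}_n$ and nothing to $\hat H$ or $\hat J$. Sums can therefore be taken over $i\in\zeta_n$. Let $H(\beta)$, $J(\beta)$ be $\hat H$, $\hat J$ evaluated at $\beta$. By $(a)$ and Chebyshev's inequality, uniformly on $\mathcal{B}_n$,
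\begin{align*}
h^{-1}H(\beta)&=h^{-1}\textstyle\sum w_ix_ix_i'\,\E\theta_n'\dot\Psi(z)+\tO(n^{-1/3})\overset{p}{\to}D\Sigma,\\
h^{-1}J(\beta)&=h^{-1}\textstyle\sum w_ix_ix_i'\,\E\{\theta_n'\Psi(z)\}^2+\tO(n^{-1/3})\overset{p}{\to}\E\varphi(\eps)^2\,\Sigma .
\end{align*}
The Hessian of $R_n$ is $H(\beta)/\hat\sigma^2$. Thus, with probability tending to one, $R_n$ is strictly convex on $\mathcal{B}_n$ and $\hat\beta$ is unique.

The gradient of $R_n$ at zero is $-U/\hat\sigma$, where $U=\sum w_ix_i\Psi(\eps_i/\hat\sigma)'\hat\theta$. Let $e_n=\vs_n/\hat\sigma-1=O_p(n^{-1/3})$. Only terms with $|z_i|\le L+1$ matter, so a Taylor expansion gives
$$\textstyle\sum w_ix_i\Psi(\eps_i/\hat\sigma)'=\sum w_ix_i\Psi(z_i)'+e_n\sum w_ix_iz_i\dot\Psi(z_i)'+\tO(n^{1/3}).$$
The functions $\Psi(z)$ and $z\dot\Psi(z)$ are odd and bounded by a power of $L$. Both sums on the right thus have mean zero and are $\tO(n^{1/2})$. It follows that $U=\sum w_ix_i\theta_n'\Psi(z_i)+\tO(n^{1/3})$. Further, $h^{-1/2}\sum x_i\{w_i\theta_n'\Psi(z_i)-\varphi(\eps_i)\}$ has independent, centred terms and second moment at most
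$$\E\{\theta_n'\Psi(z)-\varphi(\eps)\}^2\,h^{-1}\textstyle\sum|x_i|^2+\E\varphi(\eps)^2\,h^{-1}\sum(1-w_i)|x_i|^2\to0 .$$
Hence $h^{-1/2}U=h^{-1/2}\sum x_i\varphi(\eps_i)+o_p(1)$. By Lindeberg's theorem, this converges to $\N\{0,\E\varphi(\eps)^2\Sigma\}$.

Since $\tilde\beta=o_p(n^{-1/3})$, we have $0\in\mathcal{B}_n$ with probability tending to one. Then $R_n(\hat\beta)\le R_n(0)$ and the bound on the Hessian give $|\hat\beta|=O_p(|U|/n)=O_p(n^{-1/2})$. So $\hat\beta$ is interior to $\mathcal{B}_n$, and the first-order condition reads $\hat\beta=\hat\sigma\{\int_0^1H(t\hat\beta)dt\}^{-1}U$. This proves (\ref{expansion}). Finally, $h\hat V\overset{p}{\to}\vs^2D^{-2}\E\varphi(\eps)^2\,\Sigma^{-1}$, which is the limiting variance in (\ref{expansion}). This proves (\ref{pivot}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-dist}]
Apply Lemma \ref{lemma} with $\Psi=\dot\rho$, $\hat\theta=\theta_n=1$ and $b_n=x_*$. The condition on the `outliers' holds since $x_*\vs<a$. Bounded convergence gives $\varphi(u)=\dot\rho(u/\vs)$ and $D=\E\ddot\rho(\eps/\vs)$. Integration by parts gives $D=-2\vs\int_0^\infty\dot\rho(u/\vs)\,df(u)$. On $[0,\infty)$, the function $\dot\rho$ is continuous, non-negative and not identically zero, while $f$ is positive and strictly decreasing. Thus $D>0$ and $\E\varphi(\eps)^2>0$.
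\end{proof}

\begin{proof}[Proof of Theorem \ref{t-scale}]
$(a)$ When $w_i=1$, we have $|r_i(\tilde\beta)-\eps_i|\le L|\tilde\beta|=o_p(n^{-1/3})$. The order statistics of $|r_i(\tilde\beta)|$ and $|\eps_i|$ differ by no more than this. Let $\vs_n$ solve $\lambda_n\{2\F(\vs_n)-1\}=\gamma$, so that $\vs_n\to\vs<a$. The empirical distribution function of the $n\lambda_n$ `good' $|\eps_i|$ with $w_i=1$ is uniformly within $O_p(n^{-1/2})$ of $2\F-1$. As $f(\vs)>0$, the $\lceil\gamma n\rceil$th smallest of them is $\vs_n+O_p(n^{-1/2})$. With probability tending to one it is below $a$, and is then unchanged by including the `outliers'.

$(b)$ The `outliers' drop out of both sums by Lemma \ref{lemma}$(a)$. The functions $z\dot\rho(z)$ and $\ddot\rho(z)$ are Lipschitz with compact support. Moreover, $|\tilde z_i-z_i|\le(1+|z_i|)O_p(n^{-1/3})$ uniformly over $i$ with $w_i=1$. By Chebyshev's inequality,
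$$\check\sigma^2/\hat\sigma^2=\E z\dot\rho(z)/\E\ddot\rho(z)+O_p(n^{-1/3}),$$
where the denominator tends to $D>0$. Since $z$ is $\N(0,\vs_n^{-2})$, integration by parts shows that the ratio equals $\vs_n^{-2}$. Now use $\hat\sigma=\vs_n+O_p(n^{-1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-eff}]
The vector $\Psi$ meets the conditions of Lemma \ref{lemma} by construction and Assumption \ref{a-eff}$(ii)$. Let
$$\theta_n=\{\lambda_n\E\Psi(z)\Psi(z)'+I/L\}^{-1}\lambda_n\E\dot\Psi(z).$$
By Lemma \ref{lemma}$(a)$ and Chebyshev's inequality, the two averages in (\ref{sieve}) are within $\tO(n^{-1/3})$ of their counterparts here. Both inverse matrices have norm at most $L$. Hence $\theta_n=\tO(1)$ and $\hat\theta-\theta_n=\tO(n^{-1/3})$.

Let $\varphi_n(u)=\vs_ns(u)1_{(|u|<c_n\vs_n)}$ and $\varphi(u)=\vs s(u)1_{(|u|<c\vs)}$, so that $\varphi_n\to\varphi$ in $L^2(\F)$. Integration by parts gives
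\begin{equation}\label{parts}
\E\dot\Psi(z)=\E\Psi(z)\varphi_n(\eps).
\end{equation}
Therefore $\theta_n$ minimizes $M_n(\theta)=\lambda_n\E\{\theta'\Psi(z)-\varphi_n(\eps)\}^2+|\theta|^2/L$.

Consider the functions $\psi_k(\cdot/\vs)$ for which $\psi_k$ has support in $(-c,c)$. Their span is dense among the odd functions in $L^2(\F)$ that vanish outside $(-c\vs,c\vs)$. Indeed, let such a function $g$ be orthogonal to them all. Then $\int g(\vs u)f(\vs u)\kappa\{(u-m)/r\}du=0$ for rational, and hence all, $0<r<m<c-r$. Dividing by $r$ and letting $r\to0$ shows that $g=0$ almost everywhere.

Given $\epsilon>0$, we can thus find a fixed finite combination of these functions with mean square distance at most $\epsilon$ from $\varphi$. For large $n$, its terms are all among the components of $\Psi$. Inserting its coefficients in $M_n$ gives $\limsup_nM_n(\theta_n)\le\epsilon$. Hence $\theta_n'\Psi(z)\to\varphi(\eps)$ in mean square. By (\ref{parts}), $\E\theta_n'\dot\Psi(z)\to\E\varphi(\eps)^2=\vs^2\I(c\vs)>0$. Apply Lemma \ref{lemma}$(b)$ with $D=\vs^2\I(c\vs)$.
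\end{proof}

\begin{proof}[Proof of Theorem \ref{t-lower}]
$(a)$ We let the `outliers' cancel the information in the tails. Take $a<b<B$ and $A=\{y:b\le|y|\le B\}$, and let $k$ be the uniform density on $A$. Let $\tau(u)=\alpha\tanh(u/\alpha)$, with $\alpha>0$ so small that $\lambda\alpha|\dot f|\le(1-\lambda)k/2$ on $A$. Define
$$q_u(y)=\lambda f(y-u)+\{(1-\lambda)k(y)+\lambda\tau(u)\dot f(y)\}1_A(y).$$
The second term is non-negative. It has mass $1-\lambda$ because $\dot f$ is odd. Draw i.i.d.\ pairs in which $y_i$ given $x_i$ has density $q_{x_i'\beta}$, and regard draws from the second term as `outliers'. For $\beta=n^{-1/2}v$, finite second moments give $\max_i|x_i'\beta|\overset{p}{\to}0$. As $b>a$, Assumption \ref{a-model}$(ii)$ holds.

The density $q_u(y)$ is positive and continuously differentiable in $u$, and
$$(\partial_uq_u)^2/q_u\le2\lambda(\dot f^2/f)(y-u)+C1_A(y)$$
for a constant $C$. The right side is continuous in $u$ and its integral does not depend on $u$. So $\mathcal{J}(u)=\int(\partial_uq_u)^2/q_u\,dy$ is bounded and, by generalized dominated convergence, continuous. The information $\E x_ix_i'\mathcal{J}(x_i'\beta)$ is then continuous in $\beta$. These properties imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6).

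At $u=0$ we have $\partial_uq_u=-\lambda\dot f1_{A^c}$, while $q_0=\lambda f$ on $A^c$. Thus $\mathcal{J}(0)=\lambda\{\I(b)+\I(\infty)-\I(B)\}$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives
$$\sup_{S}\liminf_n\max_{v\in S}\E W\{(\lambda n)^{1/2}(T_n-n^{-1/2}v)\}\ge\int W\,d\N\{0,\lambda\Sigma^{-1}/\mathcal{J}(0)\},$$
where $S$ ranges over finite subsets of $\mathbb{R}^p$. The left side is at most the supremum in the theorem. Let $b\downarrow a$ and $B\uparrow\infty$.

$(b)$ We combine the usual bias calculation for shrinking neighbourhoods (Rieder, 1994) with a diagonal argument. For each integer $k\ge1$ there is a set $A_k\subset\{|y|\ge k\}$ with $m_k=\int_{A_k}\chi\,d\F\ne0$. For $t_k>0$ and large $n$, consider i.i.d.\ samples from the density
$$\{1-n^{-1/2}t_k\F(A_k)\}f+n^{-1/2}t_kf1_{A_k},$$
where draws from the second term are `outliers'. Relative to the clean model, the log likelihood ratio is
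$$t_kn^{-1/2}\textstyle\sum_{i=1}^n\{1_{A_k}(y_i)-\F(A_k)\}-t_k^2\F(A_k)\{1-\F(A_k)\}/2+o_p(1).$$
For fixed $k$, Le Cam's third lemma gives $n^{1/2}T_n\overset{d}{\to}\N\{t_km_k,\E\chi(\eps)^2\}$.

Choose $t_k$ so large that this limit gives $[-k,k]$ probability less than $1/k$. Then choose $n_1<n_2<\cdots$ so that $n\ge n_k$ implies $n^{-1/2}t_k\le1/k$ and $\Prob(n^{1/2}|T_n|\le k)<1/k$ under the $k$th scheme. Use that scheme when $n_k\le n<n_{k+1}$. The `outliers' diverge and $n^{1/2}|T_n|\overset{p}{\to}\infty$. Hoeffding's inequality and the Borel--Cantelli lemma give $h/n\to1$ almost surely.

The failure also occurs with deterministic $\zeta_n$, as in KN. If $n^{1/2}T_n$ were bounded in probability conditionally on almost every sequence $(\zeta_n)$, dominated convergence would contradict the divergence just shown.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}\small
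\item Arias-Castro, E. and Jiang, H. (2021). Extending the Patra--Sen approach to estimating the background component in a two-component mixture model. arXiv:2106.13925.
\item Berenguer-Rico, V., Johansen, S. and Nielsen, B. (2023). A model where the least trimmed squares estimator is maximum likelihood. \emph{J. R. Stat. Soc. B}, 85, 886--912.
\item Berenguer-Rico, V. and Nielsen, B. (2025). Least trimmed squares: nuisance parameter free asymptotics. \emph{Econometric Theory}. Earlier version: Nuffield Discussion Paper 2023-W01.
\item Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 929--965.
\item Collins, J. R. (1976). Robust estimation of a location parameter in the presence of asymmetry. \emph{Ann. Statist.}, 4, 68--85.
\item Collins, J. R., Sheahan, J. N. and Zheng, Z. (1986). Robust estimation in the linear model with asymmetric error distributions. \emph{J. Multivariate Anal.}, 20, 220--243.
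\item Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Ann. Inst. Statist. Math.}, 37, 271--288.
\item Cuesta-Albertos, J. A., Matr\'an, C. and Mayo-Iscar, A. (2008). Trimming and likelihood: robust location and dispersion estimation in the elliptical model. \emph{Ann. Statist.}, 36, 2284--2318.
\item Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\item d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.
\item Efron, B. (2007). Size, power and false discovery rates. \emph{Ann. Statist.}, 35, 1351--1377.
\item Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \emph{J. Multivariate Anal.}, 99, 2053--2081.
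\item Hammouda, I., Ndaoud, M. and Seghouane, A.-K. (2024). Robust regression under adversarial contamination: theory and algorithms for the Welsch estimator. arXiv:2412.19183.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35, 73--101.
\item Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proc. Fifth Berkeley Symp.}, 1, 221--233.
\item Klooster, J. and Nielsen, B. (2025). On (in)consistency of M-estimators under contamination. arXiv:2502.09145.
\item Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{J. Econometrics}, 38, 301--339.
\item Patra, R. K. and Sen, B. (2016). Estimation of a two-component mixture model with applications to multiple testing. \emph{J. R. Stat. Soc. B}, 78, 869--893.
\item Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer.
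\item Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. \emph{J. Amer. Statist. Assoc.}, 94, 388--402.
\item Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.}, 3, 267--284.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. \emph{Ann. Statist.}, 15, 642--656.
\end{list}

\end{document}
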